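# Optimal Counterincentives against Guided Bribing in Proof-of-Stake Ledgers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much bribery a Proof-of-Stake ledger can deter when its deposits are paid out in the best possible way. We use the guided bribing model of Karakostas, Kiayias and Zacharias: risk-neutral parties are offered fixed amounts for an infraction, and an attack succeeds if an $\alpha$ fraction of the power accepts. Let $W$ be the value of the deposits plus the loss that an attack inflicts on the remaining stake and rewards. Slashing has no safe equilibrium against budgets above roughly $\alpha W$. We show that, when bribes are private and the largest party's power tends to zero, the optimal threshold over all self-financed counterincentives that cannot seize unlocked stake is $zW$, where
$$1-e^{-z}=(1-\alpha)z,\qquad z>0 .$$
For $\alpha=1/3$ this is $0.874\,W$, a gain by a factor of $2.62$. The threshold is attained by a mechanism in which a trusted coordinator elicits the bribes and makes counter-offers. For every larger budget, we find the limit of the least attack probability achievable in equilibrium. We also give a lottery over the deposits that needs no reports. Against fixed or independent bribes, chosen without seeing the lottery, all of its equilibria are safe with high probability below $z$ times the deposits' post-attack value.

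## 1 Introduction

Proof-of-Stake (PoS) ledgers discourage double signing by making it costly. Under *slashing*, an offender forfeits a deposit. Under *dilution*, it is excluded from newly minted tokens. In both cases the protocol controls a fund of $G$ tokens and pays each well-behaved party a share equal to its power.

Karakostas, Kiayias and Zacharias [1] analyze these counterincentives under *guided bribing*, where each party is promised a fixed amount for performing an infraction, whether or not the attack succeeds. They show that a safe equilibrium exists as long as the bribes sum to at most $\alpha$ times the fund's value. Here $\alpha$ is the power needed for an attack, typically $1/3$.

Their analysis takes the payout rule as given, and that rule is wasteful. An adversary can concentrate its budget on a third of the power. Two thirds of the fund then go to parties that nobody tried to bribe. The protocol would prefer to spend its fund where the bribes are, but it cannot see them, and any party can claim to have received one. This raises the question that we answer:

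> With the same fund, and without knowing the bribes, what is the largest bribing budget that any counterincentive can withstand?

### Analysis Outline and Contributions

Let $x_{\max}$ and $x_{\min}$ be the token's price without and with an attack. Let $W$ be the fund's value plus the loss that an attack causes on the other tokens, and let $\delta$ bound each party's power. Throughout, parties are risk neutral, deviations are unilateral, and bribes are fixed before the counterincentive runs. Sections 3 and 4 give the model and define the constant $z=z(\alpha)$.

First, we change only the payout rule (Section 5). Each party gets a private random weight, and the honest parties split the whole fund according to power times weight. Suppose that bribes are fixed or independent, and that parties act simultaneously. For budgets bounded away from $zGx_{\max}$ from below, some approximate equilibrium is safe except with probability $e^{-\Omega(1/\delta)}$. With $x_{\min}$ in place of $x_{\max}$, this holds for *every* Nash equilibrium.

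Second, we allow reports to a trusted coordinator and voluntary pledges (Section 6). Truthful play is then an exact Nash equilibrium for every bribe vector, although not the only one. In it, no attack occurs if the bribes sum to at most $(z-O(\delta))W$, and otherwise the adversary must pay all of them.

Finally, we show that this is optimal against private bribes (Section 7). As $\delta\to0$, the least attack probability that a counterincentive can sustain in equilibrium against budget $B$ tends to $0$ if $B<zW$. If $B>zW$, it tends to
$$\frac{B-zW}{B-zW+zGx_{\min}} .$$

All proofs are in Appendix A.

## 2 Related Work

**Bribing.** Bonneau [2] described bribing attacks on consensus, and Soóki-Tóth et al. [3] implemented bribing contracts for PoS Ethereum. Newman [4] showed that a falling token price does little to deter small miners. Our game comes from [1], which has two positive bounds for guided bribing. Without a fund, the bound is $\alpha$ times the value that an attack destroys (Lemma 1 and Theorem 2 there). With a fund, it is $\alpha Gx_{\max}$ (Lemma 2 and Theorem 10 there). By changing the mechanism, we replace $\alpha$ with $z-O(\delta)$ in both.

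**Accountability and slashing.** One third of the stake is also the cost of corruption used by Deb, Raynor and Kannan [5]. Giving forfeited deposits to honest parties is an existing idea. It underlies Chainlink's staking proposal [6] and the alerting protocols of Mouallem et al. [7], which are asymptotically optimal when a single honest party stops the attack. Our setting differs in that a constant fraction of the power must stay honest. Tas and Boneh [8] design slashing contracts for data availability committees. Chung and Liu-Zhang [9] study attacks that escape slashing, whereas we assume, like [1], that payouts are enforceable.

**Procurement and vote buying.** We treat a counterincentive as buying honesty with a limited budget, as in Singer's procurement model [10]. The closest technical work is by Anari, Goel and Nikzad [11], who obtain the optimal ratio $1-1/e$ against the knapsack optimum in large markets; see also [12]. Our weight distribution and our hard bribe distribution are one-parameter versions of theirs, which correspond to $z=1$. We also borrow their device of computing a party's offer with its own report set to zero, and we round as they do to keep the budget exact. The impossibility proof is an information-rent argument in the manner of Myerson [13]. The benefit of randomized offers in competitive vote buying is also known [14].

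Our problem has a different benchmark, the sum of all bribes, and this determines $z$. In addition, our sellers may disobey, and their joint behavior sets the value of the currency in which they are paid. The trade-off between budget and attack probability, and the guarantee for all equilibria of a rule without reports, appear to have no counterpart in these works.

## 3 Execution Framework and Preliminaries

### 3.1 Parties and Exchange Rate

There are $n$ parties. Party $i$ has power $\mu_i\in(0,\delta]$, with $\sum_i\mu_i=1$. We write $\mu(J)=\sum_{i\in J}\mu_i$ and $a_+=\max\{a,0\}$.

Each party either stays honest or performs a provable infraction, such as double signing. Let $A$ be the set of offenders and $H$ its complement. An *attack* occurs if $\mu(A)\ge\alpha$, where $\alpha\in(0,1)$. The exchange rate $X$ equals $x_{\min}$ after an attack and $x_{\max}$ otherwise, with $0\le x_{\min}\le x_{\max}$.

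### 3.2 Rewards and Utilities

Party $i$ owns $\mu_iL$ tokens of unlocked stake and rewards. In the notation of [1], $L=\mathcal S+N\cdot R$. We replace block rewards by their expectation and omit deviations, such as abstaining, that only forgo rewards. The protocol also controls a fund of $G\ge0$ tokens.

Party $i$ is offered a guided bribe of $\beta_i\ge0$ USD. If it ends the execution with $T_i$ tokens, its utility is the expectation of
$$X\cdot T_i+\beta_i\cdot\mathbf 1[i\in A].$$
The *value at risk* is
$$W=Gx_{\max}+L(x_{\max}-x_{\min}),$$
which we assume to be positive.

### 3.3 Bribing Strategies and Equilibria

A *bribing strategy with budget $B$* is a distribution $\mathcal D$ over vectors $\beta\ge 0$ with $\sum_i\beta_i\le B$. Each party knows $\mathcal D$ and its own bribe. The setting of [1] is the case where $\mathcal D$ is a point mass.

A party's strategy specifies its behavior for every value of its bribe. A profile is an *$\epsilon$-Nash equilibrium* if no unilateral deviation raises a party's expected utility by more than $\epsilon$.

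## 4 Formal Model of Counterincentives

### 4.1 Counterincentives

We allow any interaction before or after the infractions, including lotteries, transfers, and private communication with a trusted coordinator.

**Definition 1.** A *counterincentive* is a game form in which each party chooses whether to perform the infraction, and which determines the holdings $T_i$. It must satisfy three conditions:

1. *Obliviousness:* its rules do not depend on $\beta$.
2. *Self-financing:* $T_i\ge0$ and $\sum_iT_i\le L+G$ in every execution.
3. *No seizure:* each party can *opt out*. That is, it has a strategy under which it performs the infraction and ends with $T_i\ge\mu_iL$, whatever the others do.

Slashing and dilution, as modeled in [1], are the *fixed rule*
$$T_i=\mu_iL+\mu_iG\cdot\mathbf 1[i\in H].$$
Under this rule an infraction costs party $i$ at most $\mu_iW$. Hence a budget above $(\alpha+\delta)W$ makes the infraction strictly dominant for a set of power at least $\alpha$.

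**Definition 2.** The *optimal risk* $\rho^*(B)$ is the infimum over counterincentives, of the supremum over bribing strategies with budget $B$, of the infimum over Nash equilibria, of the attack probability. If no equilibrium exists, the innermost value is $1$.

### 4.2 Bribing Budget Constant

The function $(1-e^{-z})/z$ decreases from $1$ to $0$ on $(0,\infty)$. So there is a unique $z>0$ with
$$1-e^{-z}=(1-\alpha)z. \tag{1}$$
It satisfies $2\alpha<z<1/(1-\alpha)$. For $\alpha=1/3$, $1/2$ and $2/3$, it is about $0.874$, $1.594$ and $2.821$.

Both of our constructions use one random weight $w$. Think of $w$ as a price offered for honesty to a party whose bribe is $t$. Inequality (2) relates the chance of acceptance to the expected payment, with a loss that is linear in $t$. Because of this linearity, only the sum of the bribes will matter.

**Lemma 1.** *Let $w=1-e^{-zU}$, with $U$ uniform on $[0,1]$. Then $0\le w\le1-e^{-z}$, the density of $w$ is at most $e^z/z$, and $E[w]=\alpha$. Moreover, for every $t\ge0$,*
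$$\Pr[w\ge t]-E\big[w\,\mathbf 1[w\ge t]\big]\ \ge\ 1-\alpha-\frac tz. \tag{2}$$

## 5 Lottery Payouts

Under the *lottery rule*, each party privately receives an independent copy $w_i$ of $w$. The parties then choose their actions simultaneously. An offender gets no payout, and an honest party gets
$$G\cdot\frac{\mu_iw_i}{\sum_{j\in H}\mu_jw_j}$$
tokens. Each party also keeps its $\mu_iL$ tokens.

Two effects work together here. The adversary does not know which parties are cheap, so some offers are too low and others needlessly high. Also, each infraction raises the payouts of those who remain honest.

**Theorem 1.** *Suppose that:*

- *$G>0$ and payouts follow the lottery rule;*
- *the bribes are bounded, mutually independent, and independent of the weights (for instance, they are fixed), with $\sum_iE[\beta_i]\le B$;*
- *$\eta\in(0,1)$, $\gamma=\eta\alpha e^{-z}/2$, $\delta\le\gamma$, and $\nu=\exp(-2\gamma^2/\delta)$.*

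*Then:*

1. *If $B\le(1-\eta)zGx_{\max}$, there is an $\epsilon$-Nash equilibrium with attack probability at most $\nu$, where $\epsilon=\nu(L+G)(x_{\max}-x_{\min})$.*
2. *If $x_{\min}>0$ and $B\le(1-\eta)zGx_{\min}$, Nash equilibria exist, and each has attack probability at most $\nu$.*

The second item addresses the negative equilibrium of [1, Theorem 9]. Under the fixed rule and for small $\delta$, a budget of $(\alpha+2\delta)Gx_{\min}$ already sustains an attack. It suffices to offer $\mu_iGx_{\min}$ to each member of a set with power in $[\alpha+\delta,\alpha+2\delta]$, since no member can then stop the attack alone. Under the lottery, such equilibria need a budget of about $zGx_{\min}$ or more.

## 6 Counter-offers

The lottery needs independent bribes, and it makes no use of the loss $L(x_{\max}-x_{\min})$. We now remove both limitations with the help of a trusted coordinator.

### 6.1 Scales and Rounding

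Party $i$ will face the random price $\lambda_iw$. The scale $\lambda_i$ must not depend on its own report. The scales must also be small enough for the fund, and large enough to keep more than $1-\alpha$ of the power honest.

**Lemma 2.** *Let $\eta\in(0,1)$ and $\Lambda=2e^z/\alpha$. One can assign to every $y\in\mathbb R_{\ge0}^n$ scales $\lambda_i\in(0,\Lambda]$, with $\lambda_i$ not depending on $y_i$, such that:*

1. *$\sum_i\mu_iE\big[\lambda_iw\,\mathbf 1[\lambda_iw\ge y_i]\big]\le1-\eta/2$;*
2. *if $\sum_i\mu_iy_i\le(1-\eta)z$, then $\sum_i\mu_i\Pr[\lambda_iw\ge y_i]\ge1-\alpha+\frac{\eta}{2\Lambda}-\delta$.*

A standard rounding argument turns these expectations into guarantees for every execution.

**Lemma 3.** *Let $p\in[0,1]^n$ and $a,b\in\mathbb R^n_{\ge0}$. There is a random set $J$ with $\Pr[i\in J]=p_i$ such that $|\sum_{i\in J}a_i-a\cdot p|\le2\max_ia_i$ always holds, and likewise for $b$.*

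### 6.2 The Mechanism

The mechanism has a tolerated attack probability $\rho\in[0,1)$. Let $s=1$ if $\rho=0$, and $s=\sqrt\delta$ otherwise. Define
$$\bar x=(1-\rho)x_{\max}+\rho x_{\min},\qquad K=L\Big(1-\frac{x_{\min}}{\bar x}\Big),\qquad c=1-\rho+\rho s,$$
$$F=\frac{(G+K)\bar x}{c},\qquad \eta=\frac{7\Lambda\delta}{s},\qquad B^*=(1-\eta)zF .$$
These choices give
$$\bar x(L-K)=x_{\min}L,\qquad cF=(1-\rho)W+\rho Gx_{\min}. \tag{3}$$
In the main case $\rho=0$, we have $c=1$ and $F=W$.

1. **Pledge.** Each party either declines, or adds $\mu_iK$ tokens to the fund and privately reports a bribe $\hat\beta_i\ge0$.
2. **Abort.** If a party declines or $\sum_i\hat\beta_i>B^*$, the pledges are returned, every party is *released*, and nothing else is paid.
3. **Price.** Otherwise, let $y_i=\hat\beta_i/(\mu_iF)$ and take $\lambda_i$ from Lemma 2. Set
$$\kappa_i=\frac{B^*-\sum_{j\ne i}\hat\beta_j}{\mu_iF},\qquad r_i=\min\{\lambda_iw,\kappa_i\}.$$
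Compute $h_i=\Pr[r_i\ge y_i]$ and $\pi_i=E[r_i\mid r_i\ge y_i]$, with $\pi_i=0$ if $h_i=0$.
4. **Select.** Secretly choose the *normal* branch ($\theta=1$) with probability $1-\rho$, and the *yielding* branch ($\theta=s$) otherwise. Draw $J$ by Lemma 3, with $p_i=\theta h_i$, $a_i=\mu_i$ and $b_i=\mu_i\pi_i$. Tell each party, privately, only whether it is *retained* ($i\in J$) or *released*.
5. **Pay.** The parties act simultaneously. A retained party that stays honest receives $(G+K)\mu_i\pi_i/\theta$ tokens. All others receive nothing.

In the *truthful profile*, each party pledges, reports its true bribe, stays honest if retained, and performs the infraction if released.

### 6.3 Equilibrium

By (3), the pledge costs a party exactly what it would lose on its own tokens if an abort made the attack certain. It is therefore indifferent between an abort and an ordinary release. This turns the threat of a price drop into money that can fund counter-offers. The yielding branch lets the attack happen and gives the devalued fund to a few parties, which makes being retained more attractive.

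**Theorem 2.** *Suppose that:*

- *the parameters are as in Section 6.2, with $\eta<1$ and $\delta\le1-\alpha$;*
- *if $\rho>0$, then $\sqrt\delta+3\delta\le1-\alpha$.*

*Then the mechanism is a counterincentive, and:*

1. *The truthful profile is a Nash equilibrium for every vector $\beta\ge0$, and hence for every bribing strategy.*
2. *Under this profile, the attack probability is exactly $\rho$ if $\sum_i\beta_i\le B^*$. If $\sum_i\beta_i>B^*$, the adversary pays every bribe in full.*
3. *If $\rho=0$ and $G>0$, the mechanism can also be run with $K=0$, so that $F=Gx_{\max}$. Whenever $\sum_i\beta_i\le(1-\eta)zGx_{\max}$, the truthful profile is then a Nash equilibrium with no attack, regardless of how parties behave after an abort.*

For $\rho=0$, the second item shows that the adversary gains nothing by promising more than it expects to pay. In the truthful equilibrium, every successful attack costs it more than $(1-7\Lambda\delta)zW$ in actual payments. The third item shows that the deposits alone give the factor $z$, with no pledges or threats.

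## 7 Limits of Counterincentives

A protocol that knew the bribes could match the cheapest ones at a total cost of at most $(1-\alpha+\delta)B$. Private bribes cost more to counter, since parties with low bribes can imitate parties with high ones.

Our adversary leaves about $e^{-z}$ of the power unbribed. It spreads the other bribes so that, once imitation is accounted for, every further unit of honest power costs the protocol the same amount. One such strategy works against all counterincentives, including those designed with knowledge of it.

**Theorem 3.** *Fix $\alpha,L,G,x_{\min},x_{\max}$, a budget $B>zW$, and $\tau>0$. There is $\delta_0>0$ with the following property. For every power distribution with $\delta\le\delta_0$, there is a bribing strategy with budget $B$ such that, under every counterincentive, every $(\delta_0/n)$-Nash equilibrium has attack probability at least*
$$\frac{B-zW}{B-zW+zGx_{\min}}-\tau .$$

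Theorems 2 and 3 match, which gives our main result.

**Corollary 1.** *Fix $\alpha,L,G,x_{\min},x_{\max}$ and $B$. If $B<zW$, then $\rho^*(B)=0$ for all sufficiently small $\delta$. If $B>zW$, then, uniformly over power distributions,*
$$\lim_{\delta\to0}\rho^*(B)=\frac{B-zW}{B-zW+zGx_{\min}} .$$

In particular, if there is no fund or an attack makes the token worthless, the limiting risk jumps from $0$ to $1$ at $zW$.

### Bribing Budget Evaluation

The table uses the January 2024 deposits reported in [1], with $\alpha=1/3$. It ignores unlocked stake.

| System | Deposits | Bound of [1] | Optimal threshold as $\delta\to0$ |
|---|---|---|---|
| Ethereum | \$64.6B | \$21.5B | \$56.5B |
| Solana | \$34.8B | \$11.6B | \$30.4B |
| Cosmos | \$2.38B | \$793M | \$2.08B |

The last column is a limit, not a guarantee for these systems as deployed. We have not optimized the constants: for $\rho=0$, Theorem 2 has $\eta\approx101\delta$. It improves on the factor $1/3$ when no party holds more than about $0.6\%$ of the power.

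## 8 Conclusion

Against private guided bribes and with dispersed power, the best counterincentive withstands $z(\alpha)$ times the value at risk, while slashing withstands at most about $\alpha$ times that value. Several questions remain.

First, our positive results depend on bribes being fixed amounts chosen in advance. Suppose instead that a pot $B$ is shared among the offenders by power, that $L=0$, and that parties act simultaneously. In a safe outcome, each honest party could gain at least $\mu_iB/(\alpha+\delta)$ by deviating. An equilibrium with no attack then requires $B\le(\alpha+\delta)Gx_{\max}/(1-\alpha)$, about half of the fund for $\alpha=1/3$. We do not know whether one mechanism can be optimal against both kinds of bribe.

Second, Corollary 1 concerns the best equilibrium. We do not know whether the threshold $zGx_{\min}$ of Theorem 1 is optimal when all equilibria must be safe.

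Finally, we do not treat coalitions or Byzantine parties, and a single party can force an abort in Section 6. A deployable version would need to tolerate this, and to replace the coordinator with a distributed protocol.

## A Proofs

### A.1 Bribing Budget Constant

**Proof of Lemma 1.** The density of $w$ at $v\in[0,1-e^{-z}]$ is $1/(z(1-v))\le e^z/z$. Hence, by (1),
$$E\big[(1-w)\mathbf 1[w\ge t]\big]=\frac{(1-e^{-z}-t)_+}{z}=\Big(1-\alpha-\frac tz\Big)_+ .$$
This gives (2). The case $t=0$ gives $E[w]=\alpha$. ∎

### A.2 Lottery Payouts

**Proof of Theorem 1.** Consider, more generally, any exchange rate that is a nonincreasing function of the set $A$ and is always at least some $x_0>0$. A game with finitely many actions, independent Euclidean types and bounded measurable payoffs has a Nash equilibrium [15, Theorem 1], so this game has one.

We claim that if $B\le(1-\eta)zGx_0$, every Nash equilibrium has attack probability at most $\nu$. Fix an equilibrium and put
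$$Z=\sum_{j\in H}\mu_jw_j,\qquad M=E[Z]+\delta,\qquad a=E[\mu(A)].$$

Let $Z_{-i}$ be $Z$ without party $i$'s term. It is independent of $(\beta_i,w_i)$. Staying honest does not lower the exchange rate. So, given $(\beta_i,w_i)$, the advantage of honesty over the infraction is at least
$$x_0G\mu_iw_i\,E\Big[\frac1{Z_{-i}+\delta}\Big]-\beta_i\ \ge\ \frac{x_0G\mu_iw_i}{M}-\beta_i,$$
by Jensen's inequality. Thus party $i$ is almost surely honest when $w_i\ge t_i$, where $t_i=M\beta_i/(x_0G\mu_i)$; ties have probability zero.

Since $1-w_i\ge0$ and $t_i$ is independent of $w_i$, inequality (2) gives
$$E\big[(1-w_i)\mathbf 1[i\in H]\big]\ge1-\alpha-E[t_i]/z .$$
Multiplying by $\mu_i$ and summing, we get $1-a-E[Z]\ge1-\alpha-(1-\eta)M$. That is,
$$a\le\alpha+\delta-\eta M. \tag{4}$$

In particular, $a\le\alpha+\delta$. By Lemma 1,
$$M=\alpha+\delta-E\Big[\sum_{j\in A}\mu_jw_j\Big]\ge\alpha+\delta-(1-e^{-z})a\ge\alpha e^{-z}.$$
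Substituting in (4) gives $a\le\alpha+\delta-2\gamma\le\alpha-\gamma$. The parties' actions are independent and $\sum_i\mu_i^2\le\delta$. Hoeffding's inequality therefore gives $\Pr[\mu(A)\ge\alpha]\le\nu$, proving the claim.

*(2).* Apply the claim to the true exchange rate, with $x_0=x_{\min}$.

*(1).* Apply the claim to the auxiliary game in which the rate is always $x_{\max}$, and take one of its equilibria. Under any profile, a party's true utility is at most its auxiliary utility. Under the chosen profile, the two differ by at most $\nu(L+G)(x_{\max}-x_{\min})$. No deviation in the true game can gain more than this. ∎

### A.3 Counter-offers

**Proof of Lemma 2.** For $\lambda>0$, let
$$f(\lambda,y)=\sum_j\mu_jE\big[\lambda w\,\mathbf 1[\lambda w\ge y_j]\big].$$
This function is continuous and nondecreasing in $\lambda$, nonincreasing in each $y_j$, and at most $\alpha\lambda$. Let $y^i$ be $y$ with its $i$-th entry set to $0$. Define
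$$\lambda_i=\max\{\lambda\in(0,\Lambda]:f(\lambda,y^i)\le1-\eta/2\}.$$

*(1).* Let $\lambda_k$ be the largest scale. The sum in question is at most $f(\lambda_k,y)\le f(\lambda_k,y^k)\le1-\eta/2$.

*(2).* Let $\lambda=\lambda_k$ be the smallest scale, and let $\bar y=\sum_i\mu_iy_i$. The sum in question is at least $Q=\sum_i\mu_i\Pr[w\ge y_i/\lambda]$.

If $\lambda=\Lambda$, the density bound gives $Q\ge1-e^z\bar y/(z\Lambda)\ge1-\alpha/2$. This suffices, because $\eta/(2\Lambda)\le\alpha/4$.

If $\lambda<\Lambda$, continuity gives $f(\lambda,y^k)=1-\eta/2$. Hence $f(\lambda,y)\ge1-\eta/2-\delta\lambda$. By (2),
$$Q\ge1-\alpha+\frac{f(\lambda,y)-\bar y/z}{\lambda}\ge1-\alpha+\frac{\eta}{2\Lambda}-\delta .\qquad∎$$

**Proof of Lemma 3.** The point $p$ lies in the polytope
$$\{v\in[0,1]^n:\ a\cdot v=a\cdot p,\ b\cdot v=b\cdot p\}.$$
It is therefore the expectation of a random vertex. A vertex has at most two fractional coordinates. Round each of these to $1$ with probability equal to its value, and to $0$ otherwise. Let $J$ be the support of the result. ∎

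**Proof of Theorem 2.** The rules do not depend on $\beta$. A party opts out by declining and performing the infraction. Holdings are nonnegative because $0\le K\le L$.

It remains to bound the payouts when there is no abort. In that case $0\le y_i\le\kappa_i$, so
$$h_i=\Pr[\lambda_iw\ge y_i],\qquad h_i\pi_i\le E\big[\lambda_iw\,\mathbf 1[\lambda_iw\ge y_i]\big],\qquad 0\le\pi_i\le\Lambda .$$
By Lemmas 2 and 3, the fraction of the fund $G+K$ that is paid out is at most
$$\frac1\theta\sum_{i\in J}\mu_i\pi_i\le1-\frac\eta2+\frac{2\delta\Lambda}{s}=1-\frac\eta2+\frac{2\eta}7<1 .$$
Thus the mechanism is a counterincentive.

*(2).* If $\sum_i\beta_i>B^*$, the mechanism aborts and every party takes its bribe. Otherwise $\sum_i\mu_iy_i\le(1-\eta)z$. In the normal branch, Lemmas 2 and 3 give
$$\mu(J)\ge1-\alpha+\frac{\eta}{2\Lambda}-3\delta>1-\alpha,$$
so there is no attack.

In the yielding branch, $\mu(J)\le s+2\delta$ for any reports. Even without any one party, the released parties have power at least $1-s-3\delta\ge\alpha$. So the attack occurs, and no unilateral deviation prevents it.

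*(1).* Fix $\beta$ and a party $i$, and let all other parties play truthfully. Put
$$v=\frac{\beta_i}{\mu_iF},\qquad U_0=x_{\min}\mu_iL+\beta_i .$$
The law of $r_i=\min\{\lambda_iw,\kappa_i\}$ is determined by the others' reports; we use this formula even if $\kappa_i<0$. We show that every strategy of party $i$ yields at most
$$U_0+cF\mu_i\,E[(r_i-v)_+], \tag{5}$$
and that truthful play attains this value.

Suppose that party $i$ declines or reports $y_i>\kappa_i$. The mechanism aborts, and the others, whose power is at least $1-\delta\ge\alpha$, carry out the attack. Party $i$ gets at most $U_0$, with equality if it performs the infraction. If $v>\kappa_i$, then (5) equals $U_0$, so truthful play attains it.

Now suppose that party $i$ reports $y_i\le\kappa_i$. Let $X'$ equal $x_{\max}$ in the normal branch and $x_{\min}$ in the yielding branch. By the proof of item 2, $X\le X'$. We may therefore bound the utility by valuing tokens at $X'$. Under this valuation, performing the infraction is optimal when released. Two cases remain.

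- Party $i$ also performs the infraction when retained. By (3), it gets $\bar x\mu_i(L-K)+\beta_i=U_0$.
- Party $i$ stays honest when retained. It then forgoes its bribe with probability $ch_i$, and its payout has expected value
$$\Big((1-\rho)h_ix_{\max}+\rho sh_i\frac{x_{\min}}{s}\Big)(G+K)\mu_i\pi_i=cF\mu_ih_i\pi_i .$$
Its total is $U_0+cF\mu_iE\big[(r_i-v)\mathbf 1[r_i\ge y_i]\big]$.

Both values are at most (5), and so is any mixture of them. If $v\le\kappa_i$, truthful play has $y_i=v$, and $X=X'$ by item 2. So it attains (5).

*(3).* Feasibility and item 2 do not depend on the value of $K$. For the incentives, repeat the argument above with $U_0=x_{\max}\mu_iL+\beta_i$. An abort yields at most $U_0$ whatever the others do. The budget assumption ensures $v\le\kappa_i$, so truthful play attains (5). ∎

### A.4 Limits of Counterincentives

**Proof of Theorem 3.** Let $q=e^{-z}$. By (1),
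$$z(1-\alpha-q)=1-q-qz>0,$$
where positivity follows from $e^z>1+z$. Take $B'\in(zW,B)$ and $t\in(q,1)$, to be fixed at the end.

*The bribes.* For $u\in(0,1]$, define
$$b(u)=\ell\Big(1-\frac qu\Big)_+,\qquad \ell=\frac{B'}{z(1-\alpha-q)} .$$
Then $\int_0^1b=\ell(1-q-qz)=B'$. Let
$$\Omega=\Big\{u\in(0,1]^n:\ \sum_i\mu_ib(u_i)\le B\Big\}.$$
By Chebyshev's inequality, $\Omega$ has volume $1-\xi$ with $\xi\le\ell^2\delta/(B-B')^2$. The adversary draws $u$ uniformly from $\Omega$ and offers $\beta_i=\mu_ib(u_i)$. This strategy has budget $B$.

Fix a counterincentive and an $\epsilon$-Nash equilibrium, with attack probability $\rho$. For every $u\in(0,1]^n$, run this profile with bribes $\mu_jb(u_j)$, and put
$$m_i(u)=E[XT_i\mid u]-x_{\min}\mu_iL,\qquad h_i(u)=\Pr[i\in H\mid u].$$
We measure party $i$'s utility net of $x_{\min}\mu_iL+\beta_i$, a term that it cannot influence. The profile then gives it $m_i(u)-\mu_ib(u_i)h_i(u)$, and opting out gives it at least $0$.

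*The deviation.* We may assume that party $i$ knows $u_i$. Indeed, a positive bribe reveals $u_i$. Given a zero bribe, $u_i$ is uniform on $(0,q]$ and independent of $u_{-i}$, so the party can resample it.

Let party $i$ opt out if $u_i>t$. Otherwise, let it behave in all respects as if its bribe were $\mu_ib(u_i/t)$. By obliviousness and a change of variable, its net utility multiplied by $1-\xi$ is at least
$$t\int_{\Omega_i}\big(m_i(u)-\mu_ib(tu_i)h_i(u)\big)\,du,\qquad \Omega_i=\{u\in(0,1]^n:(tu_i,u_{-i})\in\Omega\}.$$
Since $b$ is nondecreasing, $\Omega\subseteq\Omega_i$. The set $\Omega_i\setminus\Omega$ has volume at most $\xi$. Because $T_i\ge0$, the integrand is at least $-\mu_iC$, where $C=x_{\min}L+\ell$. The equilibrium condition therefore gives
$$\int_\Omega\big(m_i-\mu_ib(u_i)h_i\big)\ \ge\ t\int_\Omega\big(m_i-\mu_ib(tu_i)h_i\big)-\xi\mu_iC-\epsilon .$$

Observe that
$$b(u_i)-t\,b(tu_i)=\ell\big[(1-q/u_i)_+-(t-q/u_i)_+\big].$$
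This is always nonnegative, and it equals $\ell(1-t)$ when $u_i\ge q/t$. Rearranging and summing over $i$, we obtain
$$\int_\Omega\sum_im_i\ \ge\ \ell\int_\Omega\sum_i\mu_ih_i\,\mathbf 1[u_i\ge q/t]\ -\ \frac{\xi C+n\epsilon}{1-t}. \tag{6}$$

*Bounding both sides.* By self-financing, $\sum_im_i(u)\le(L+G)E[X\mid u]-x_{\min}L$. So the left side of (6) is at most
$$(1-\xi)\big((1-\rho)W+\rho Gx_{\min}\big).$$

For the right side, let $Y(u)=\sum_i\mu_i\mathbf 1[u_i<q/t]$. On the whole cube, $Y$ has mean $q/t$ and variance at most $\delta/4$. When there is no attack, $\mu(H)>1-\alpha$. Hence
$$\sum_i\mu_ih_i(u)\mathbf 1[u_i\ge q/t]\ \ge\ \Pr[\text{no attack}\mid u]\,(1-\alpha-q/t)-|Y(u)-q/t| .$$
The integral of this over $\Omega$ is at least $(1-\xi)(1-\rho)(1-\alpha-q/t)-\sqrt\delta/2$.

Put
$$B''=z\ell\Big(1-\alpha-\frac qt\Big),\qquad \zeta=\frac{z}{1-\xi}\Big(\frac{\ell\sqrt\delta}2+\frac{\xi C+n\epsilon}{1-t}\Big).$$
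Multiplying (6) by $z/(1-\xi)$ gives
$$(1-\rho)zW+\rho zGx_{\min}\ge(1-\rho)B''-\zeta .$$
If $B''>zW$, this means
$$\rho\ \ge\ \frac{B''-zW-\zeta}{B''-zW+zGx_{\min}} .$$

*Choice of parameters.* As $B'\to B$ and $t\to1$, we have $B''\to B$. Fix $B'$ and $t$ so that $B''>zW$ and the last bound, with $\zeta=0$, is within $\tau/2$ of its value at $B''=B$. For $\delta\le\delta_0$ and $n\epsilon\le\delta_0$, the term $\zeta$ tends to $0$ with $\delta_0$, uniformly over power distributions and counterincentives. A small enough $\delta_0$ completes the proof. ∎

**Proof of Corollary 1.** For fixed $\rho\in[0,1)$, the assumptions of Theorem 2 hold once $\delta$ is small. By (3), as $\delta\to0$,
$$B^*\to z\Big(W+\frac{\rho}{1-\rho}Gx_{\min}\Big).$$

If $B<zW$, take $\rho=0$. Then $B\le B^*$ for small $\delta$, so $\rho^*(B)=0$.

If $B>zW$, let $\rho_0$ be the claimed limit. Theorem 3 gives $\liminf\rho^*(B)\ge\rho_0$, which settles the case $\rho_0=1$. If $\rho_0<1$, then for every $\rho\in(\rho_0,1)$ the limit of $B^*$ exceeds $B$. Theorem 2 then gives $\limsup\rho^*(B)\le\rho$, and we let $\rho$ decrease to $\rho_0$. ∎
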